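# The Sample Cost of Variance Misspecification in Low-SNR Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a Gaussian mixture with too small a variance, or by $k$-means, gives means whose normalized error diverges as the signal-to-noise ratio (SNR) vanishes. For two components, this divergence comes from the length of the estimate. We ask how many samples the misspecification costs when only the direction is wanted. Let $\rho$ be the ratio of the fitted to the true noise level, and let $d\to\infty$, $\mathrm{SNR}\to0$ and $n\,\mathrm{SNR}^2/d\to\gamma$. For every $\rho\in[0,1]$ we find the limiting squared cosine between the globally optimal fit and the truth. For $k$-means it is $\sqrt{1-\gamma^{-2}}-\gamma^{-1}\arccos(\gamma^{-1})$ if $\gamma>1$, and zero otherwise. Every under-smoothed fit has the same recovery threshold as maximum likelihood, and $\pi/2$ times as many samples always suffice to match its accuracy. We also locate a second transition, below which the fit is unstable under resampling. Hard assignment is always below it: replacing any fixed positive fraction of the data rotates its solution by at least $\arcsin(1/\gamma)$.

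## 1 Introduction

### 1.1 Problem description

Consider $n$ independent observations from
$$\tfrac12\mathcal N(\bar\mu^\star+\mu,\sigma^2I_d)+\tfrac12\mathcal N(\bar\mu^\star-\mu,\sigma^2I_d),\qquad \mathrm{SNR}=\|\mu\|^2/\sigma^2 .$$
The two means are fitted by maximizing a likelihood with variance $\tau^2=\rho^2\sigma^2$. The endpoint $\rho=0$ is hard assignment, or $k$-means.

Serov, Balanov and Bendory [1] proved that, for each fixed $\rho<1$, the population target of this procedure has normalized squared error at least of order $\mathrm{SNR}^{-1}$. Their formula for the two-component hard-assignment target, however, is a scalar multiple of $\mu$. If $\mu$ is an image, that target is the correct image with the wrong contrast. The population bias therefore does not tell us whether a finite sample gives a recognizable picture. This leads to our question:

> *If the length of the estimate is disregarded, how many additional samples does a wrong variance cost?*

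### 1.2 Direction estimation under variance misspecification

The relevant sample size is $n\approx\gamma d/\mathrm{SNR}^2$. At this scale, the signal and the sampling noise make comparable contributions to the variation of the objective over directions. A local expansion around the population target is then insufficient, and the whole nonconvex landscape must be analyzed.

**Theorem 1.1 (Informal theorem: finite-sample phase diagram).** *Let $d\to\infty$, $\mathrm{SNR}\to0$ and $n\,\mathrm{SNR}^2/d\to\gamma$. Globally optimal fits behave as follows.*

1. *Accuracy. For $\rho\in[0,1]$, the squared cosine with $\mu$ tends to $\max_{0\le q\le1}\{q-\kappa_\rho(q)/\gamma\}$, for an explicit kernel $\kappa_\rho$. This limit is positive exactly when $\gamma>1$, and it then increases strictly with $\rho$.*
2. *Stability. For $\gamma>1$, the direction is stable under resampling a small fraction of the data if and only if $\gamma\ge\kappa_\rho'(1)$. This threshold is $1$ at $\rho=1$ and infinite at $\rho=0$.*
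3. *Over-smoothing. For $\gamma>1$, the fitted means merge at $\rho^2\approx1+(1+1/\gamma)\,\mathrm{SNR}$. Their error is smallest at $\rho^2\approx1+2\,\mathrm{SNR}/\gamma$, slightly above the true variance.*

Sections 3 and 4 contain the precise statements.

### 1.3 Hard assignment and $k$-means

For hard assignment, $\kappa_0=\arcsin$. Taking $q=1$ in the variational formula gives $1-\pi/(2\gamma)$, which is what a classical efficiency of $2/\pi$ would suggest. It would place the recovery threshold at $\gamma=\pi/2$. The maximum is in fact attained at $q=\sqrt{1-\gamma^{-2}}$, which brings the threshold down to $1$. This maximizer is also the cosine between the solutions computed from two nearly identical data sets.

**Table 1. Maximum likelihood and hard assignment, for $\gamma>1$.**

| | Maximum likelihood | Hard assignment |
|---|---|---|
| Squared cosine with $\mu$ | $1-\gamma^{-1}$ | $\sqrt{1-\gamma^{-2}}-\gamma^{-1}\arccos\gamma^{-1}$ |
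| Value at $\gamma=2$ | $0.5$ | $\approx0.342$ |
| Onset as $\gamma\downarrow1$ | $\gamma-1$ | $\frac{2\sqrt2}{3}(\gamma-1)^{3/2}$ |
| Squared sine as $\gamma\to\infty$ | $1/\gamma$ | $\pi/(2\gamma)$ |
| Rotation under slight resampling | $0$ | $\arcsin(1/\gamma)$ |

### 1.4 Related work

The estimators studied here are those of [1], whose results concern population targets and fixed dimension. In high dimension, Chaudhuri, Dasgupta and Vattani [2] analyzed a symmetrized 2-means iteration with $\tilde O(d/\mathrm{SNR}^2)$ fresh samples per round. Wu and Zhou [3] obtained near-optimal rates for correctly specified EM. Neither work identifies constants. Lederman et al. [4] showed that Lloyd's algorithm can stall at almost every partition, which concerns the algorithm rather than the global optimum.

The value $\gamma=1$ and the curve $1-1/\gamma$ are known for principal component analysis [5, 6]. The information-theoretic limits at diverging aspect ratios are studied in [7]. In fixed dimension, $k$-means is stable under resampling when its population minimizer is unique [8].

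Two lines of work are closest to ours. Barkai and Sompolinsky [9] treated mixture likelihoods with an adjustable width by the nonrigorous replica method, and found a critical sample size for nonzero overlap. The phases in Proposition 3.4 go back to that picture. Montanari and Zhou [10, 11] characterized what message-passing algorithms achieve in projection pursuit and in supervised multi-index models, and conjectured Parisi formulas for the global optimum at fixed $n/d$. In [11] they also relate a weak-signal, large-$n/d$ limit to generalized tensor PCA. Our Gaussian surrogate is of the same kind. Rigorous results such as [12] describe global minimizers in regimes where the landscape is trivial.

Several of our tools are borrowed. Replacing many weak constraints by a Gaussian spin glass follows [13, 14], and slicing the sphere by latitude follows [15]. We use the ground-state formula of Chen and Sen [16]. The two-replica bound, including the choice of its parameters, adapts the disorder-chaos arguments of [16, 17], which rest on Guerra's interpolation [18].

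Our contribution is the exact solution for the global optimum along the whole path from $k$-means to maximum likelihood, including its unstable phase. The structural reason a solution exists is Lemma 2.3: every kernel on this path satisfies the concavity condition under which the spherical spin glass is explicitly solvable.

## 2 Preliminaries and theoretical framework

**Notation.** The unit sphere of $\mathbb R^d$ is $\mathbb S$. The variables $Z,Z_q$ are jointly Gaussian and standard, with correlation $q$. We write $P_n$ for the sample average and $x_+=\max(x,0)$. Limits of random quantities are in probability.

### 2.1 Model and estimators

**Model 2.1 (High-dimensional low-SNR mixture).** We observe $y_i=\bar\mu^\star+S_i\mu+\sigma z_i$ for $i\le n$. The uniform signs $S_i$ and the vectors $z_i\sim\mathcal N(0,I_d)$ are independent. We put $v=\mu/\|\mu\|$ and assume
$$d\to\infty,\qquad \mathrm{SNR}\to0,\qquad n\,\mathrm{SNR}^2/d\to\gamma\in(0,\infty).$$
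The SNR may vanish at any rate relative to $d$.

For $\rho>0$, the estimator $(\hat\mu_0,\hat\mu_1)$ is any global minimizer over $(\mathbb R^d)^2$ of
$$-P_n\log\sum_{\ell=0,1}\exp\Big(-\frac{\|y-\mu_\ell\|^2}{2\rho^2\sigma^2}\Big).$$
For $\rho=0$, it is any global minimizer of $P_n\min_\ell\|y-\mu_\ell\|^2$. No symmetry or norm constraint is imposed. We write the fitted means as
$$\hat c\pm\sigma\hat r\hat u,\qquad \hat r\ge0,\quad \hat u\in\mathbb S,\quad\langle\hat u,v\rangle\ge0 .$$

### 2.2 The assignment kernel

**Definition 2.2 (Assignment kernel).** For $0<\rho<1$, let $a_\rho>0$ be the unique solution of $\mathbb E\,\mathrm{sech}^2(a_\rho Z)=\rho^2$, and let $\psi_\rho(x)=\tanh(a_\rho x)$. Let $\psi_0=\mathrm{sign}$. For $0\le\rho<1$, define
$$r_\rho=\mathbb E[Z\psi_\rho(Z)],\qquad \kappa_\rho(q)=\frac{\mathbb E[\psi_\rho(Z)\psi_\rho(Z_q)]}{r_\rho^2},$$
and set $\kappa_1(q)=q$.

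Thus $r_0=\sqrt{2/\pi}$, and Gaussian integration by parts gives $r_\rho=\rho^2a_\rho$ for $\rho>0$. The next lemma is proved in Appendix A.1.

**Lemma 2.3 (Structure of the kernel).** *Let $0\le\rho<1$.*

1. *We have $\kappa_\rho(q)=q+\sum_{k\ge1}c_k(\rho)q^{2k+1}$, where each $c_k(\rho)$ is positive and strictly decreasing in $\rho$. Moreover, $\kappa_0=\arcsin$ and $\kappa_\rho(1)=(1-\rho^2)/r_\rho^2$.*
2. *The function $(\kappa_\rho')^{-1/2}$ is concave on $[0,1)$.*

Since $\kappa_\rho'$ is nondecreasing on $[0,1)$, we may define, for $\rho\in[0,1]$,
$$m_\rho(\gamma)=\max_{0\le q\le1}\Big\{q-\frac{\kappa_\rho(q)}{\gamma}\Big\}=\int_0^1\Big(1-\frac{\kappa_\rho'(q)}{\gamma}\Big)_+dq. \tag{2.1}$$
For $\gamma>1$ the maximizer is unique, and we denote it by $q_\rho(\gamma)\in(0,1]$.

## 3 Direction estimation under variance misspecification

### 3.1 Under-smoothed regime

Our main result is proved in Appendix B.2.

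**Theorem 3.1 (Exact accuracy of the under-smoothed fit).** *Under Model 2.1, for every fixed $\rho\in[0,1)$,*
$$\|\hat c-\bar\mu^\star\|/\sigma\to0,\qquad \hat r\to r_\rho,\qquad \langle\hat u,v\rangle^2\to m_\rho(\gamma).$$

To leading order, the length $\sigma\hat r$ is set by the noise alone. This is the drift found in [1]. The direction behaves very differently, as the next two corollaries show. Both are proved in Appendix B.3.

**Corollary 3.2 (Sample cost of under-smoothing).** *Let $0\le\rho<1$.*

1. *We have $m_\rho(\gamma)>0$ if and only if $\gamma>1$.*
2. *If $\gamma>1$ and $\rho<\rho'\le1$, then $m_\rho(\gamma)<m_{\rho'}(\gamma)$.*
3. *The smallest $C$ such that $m_\rho(C\gamma)\ge m_1(\gamma)$ for all $\gamma$ is $(1-\rho^2)/r_\rho^2$. It is at most $\pi/2$, with equality only at $\rho=0$.*
4. *As $\gamma\downarrow1$, $m_\rho(\gamma)\sim\frac{2}{3\sqrt{3c_1(\rho)}}(\gamma-1)^{3/2}$.*

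**Corollary 3.3 (Hard assignment).** *For $\gamma>1$,*
$$q_0(\gamma)=\sqrt{1-\gamma^{-2}},\qquad m_0(\gamma)=\sqrt{1-\gamma^{-2}}-\frac1\gamma\arccos\frac1\gamma .$$

### 3.2 Correct specification and over-smoothed regime

It remains to confirm that $m_1(\gamma)=(1-1/\gamma)_+$ describes maximum likelihood. We treat the whole window $\rho^2=1+O(\mathrm{SNR})$, in which the length of the estimate is comparable to $\|\mu\|$. Put $\Lambda=1+1/\gamma$ if $\gamma\ge1$, and $\Lambda=2/\sqrt\gamma$ otherwise.

**Proposition 3.4 (Critical window).** *Assume Model 2.1, let $(\rho^2-1)/\mathrm{SNR}\to\omega\in(-\infty,\infty]$, and put $\ell=(\Lambda-\omega)_+$. Then*
$$\|\hat c-\bar\mu^\star\|/\|\mu\|\to0,\qquad \hat r^2/\mathrm{SNR}\to\ell .$$
*If $\omega<\Lambda$, then $\langle\hat u,v\rangle^2\to m_1(\gamma)$. If $\omega>\Lambda$, then $\hat\mu_0=\hat\mu_1$ with probability tending to one.*

The proof is in Appendix B.4. It follows that the total squared error of the two means, divided by $2\|\mu\|^2$, tends to $1+\ell-2\sqrt{\ell\, m_1(\gamma)}$. For $\gamma>1$, this is uniquely minimized at $\omega=2/\gamma$, where it equals $1/\gamma$. As $\gamma\to\infty$, the collapse boundary $\omega=\Lambda$ tends to the population threshold $\rho^2=1+\mathrm{SNR}$ of [1].

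## 4 Stability under resampling

We next compare two fits computed from overlapping data. The results of this section are proved in Appendix C.

**Theorem 4.1 (Overlap of two fits).** *Fix $\rho\in[0,1]$, $\gamma>1$ and $t\in(0,1)$. Take two samples of size $n$ from Model 2.1 that share $\lfloor tn\rfloor$ observations and are otherwise independent. Their fitted directions satisfy $\langle\hat u^1,\hat u^2\rangle\to R_t$, where $R_t$ is the unique solution in $[0,q_\rho(\gamma)]$ of*
$$R=m_\rho(\gamma)+\frac{t}{\gamma}\,\kappa_\rho(R). \tag{4.1}$$
*As $t\uparrow1$, $R_t$ increases to $q_\rho(\gamma)$.*

Call the fit *stable* if $R_t\to1$ as $t\uparrow1$.

**Corollary 4.2 (Stability threshold).** *Let $\gamma>1$. Maximum likelihood is stable. For $0<\rho<1$, the fit is stable if and only if*
$$\gamma\ge\rho^{-4}\,\mathbb E\,\mathrm{sech}^4(a_\rho Z).$$
*In particular, $\rho^2\ge1/\gamma$ suffices. Hard assignment is never stable: the limiting angle $\arccos R_t$ decreases to $\arcsin(1/\gamma)$.*

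For example, at $\gamma=2$ two exact $k$-means solutions that share $99.9\%$ of their data are asymptotically more than $30^\circ$ apart. In spin-glass terms, the threshold is a de Almeida–Thouless line in the $(\gamma,\rho)$ plane.

## 5 Discussion and outlook

For two components at low SNR, under-smoothing has three distinct effects. It destroys the length of the estimate. It costs at most a factor $\pi/2$ in samples for the direction, and leaves the recovery threshold unchanged. When it is strong enough, it also makes the optimum sensitive to small changes in the data. One consequence concerns the diagnosis of failed reconstructions. If, in this regime, maximum likelihood finds the signal while a $k$-means algorithm returns an uncorrelated direction, then the algorithm has missed its global optimum.

**Future work.** Our results concern global minimizers and say nothing about the fixed points reached by EM or Lloyd's algorithm. They also require $\mathrm{SNR}\to0$, so we do not determine whether the two recovery thresholds coincide exactly at a fixed positive SNR. With three or more components, the same approach leads to a vector spin glass, for which we have no explicit solution.

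## Appendix A. Preliminaries

By equivariance, we take $\sigma=1$ and $\bar\mu^\star=0$ in all proofs. Put $\varepsilon=\sqrt{d/n}$, so that $\varepsilon\to0$ and $\mathrm{SNR}/\varepsilon\to\sqrt\gamma$. For $u\in\mathbb S$, write $x_i=\langle u,y_i\rangle$ and $\bar x=P_nx$. With $\bar y=P_ny$, we have $|\bar x|\le\|\bar y\|=O_P(\varepsilon)$. We drop the subscript of $\kappa_\rho$. Constants $C$ do not depend on $n$ or $d$.

### A.1 Proof of Lemma 2.3

The density $\frac12\mathrm{sech}^2$ has characteristic function
$$\chi(w)=\frac{\pi w/2}{\sinh(\pi w/2)}=\prod_{j\ge1}\Big(1+\frac{w^2}{4j^2}\Big)^{-1}=\mathbb E\,e^{-Vw^2/2},$$
where $V=\sum_jE_j/(2j^2)$ and the $E_j$ are independent standard exponentials. This is the Gaussian scale-mixture representation of the logistic law [19]. Write $a=a_\rho$, with $a_0=\infty$, and note that $a_\rho$ decreases strictly in $\rho$.

**Step 1: Concavity.** By the representation, $\tanh(ax)=\mathbb E\,\mathrm{sign}(ax+\sqrt VZ)$. Let $T,T'$ be independent copies of $a/\sqrt{a^2+V}$, with $T=T'=1$ if $\rho=0$. Sheppard's formula gives
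$$\kappa(q)=\frac{\mathbb E\arcsin(qTT')}{(\mathbb ET)^2}.$$
In particular, $\kappa_0=\arcsin$. Also, $\kappa'$ is a positive mixture of the functions $k(q)=(1-c^2q^2)^{-1/2}$ with $0<c\le1$. These satisfy $k'=c^2qk^3$ and $k''=c^2k^3+3c^4q^2k^5$, so $3(k')^2\le kk''$. By Cauchy–Schwarz, this inequality passes to mixtures: $3(\kappa'')^2\le\kappa'\kappa'''$. Therefore
$$\big((\kappa')^{-1/2}\big)''=\tfrac14(\kappa')^{-5/2}\big(3(\kappa'')^2-2\kappa'\kappa'''\big)\le0 .$$

**Step 2: Coefficients.** For $\rho>0$, the Hermite expansion reads
$$\mathbb E[\psi_\rho(Z)\psi_\rho(Z_q)]=\sum_j\frac{q^j}{j!}\big(\mathbb E\psi_\rho^{(j)}(Z)\big)^2 .$$
Since $\psi_\rho'(x)=\pi^{-1}\int\chi(w/a)e^{iwx}dw$, we obtain $c_k=M_k(a)^2/(2k+1)!$. Here $M_k(a)$ is the $2k$-th moment of the probability density proportional to $\chi(w/a)e^{-w^2/2}$. At $a=\infty$, the same formula gives the coefficients of $\arcsin$.

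For $w>0$ we have $w\,\partial_w\log\chi(w/a)=1-x\coth x$, with $x=\pi w/(2a)$. This increases strictly with $a$. Thus, for $a'>a$, the ratio $\chi(w/a')/\chi(w/a)$ increases strictly in $|w|$, and so $M_k(a')>M_k(a)$ for $k\ge1$. Finally, $\mathbb E\psi_\rho(Z)^2=1-\rho^2$ gives the value of $\kappa(1)$. ∎

### A.2 Uniform estimates

For a Lipschitz function $g$ and $w\in\mathbb R^{d+2}$, let $\tilde z_i=(z_i,S_i,1)$ and
$$W_g(w)=\frac1{\sqrt{nd}}\sum_{i}\big(g(\langle w,\tilde z_i\rangle)-\mathbb Eg(\langle w,\tilde z_i\rangle)\big).$$

**Lemma A.1.** *Uniformly over $u\in\mathbb S$ and bounded $(r,b)$,*
$$P_ng(r(x-b))-\mathbb Eg(r(Z-b))=O_P(\varepsilon). \tag{A.1}$$
*If $(r,b)$ is random and tends to $(r_*,0)$, then, uniformly in $u$, the left side equals*
$$\varepsilon\Big[W_g(r_*u,0,0)+\frac{\sqrt\gamma}{2}\langle u,v\rangle^2\,\mathbb E[(Z^2-1)g(r_*Z)]+o_P(1)\Big]. \tag{A.2}$$

*Proof.* The increments of $W_g$ have sub-Gaussian norm at most $C\|w-w'\|/\sqrt d$. A ball of fixed radius has $\delta$-entropy at most $(d+2)\log(C/\delta)$. On such a ball, Dudley's bound [20, Cor. 2.2.8] gives
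$$\mathbb E\sup_{\|w-w'\|\le\delta}|W_g(w)-W_g(w')|\le C\sqrt\delta. \tag{A.3}$$
Put $\eta=\langle u,\mu\rangle$. The centered part of $P_ng(r(x-b))$ is $\varepsilon W_g(ru,r\eta,-rb)$, which is controlled by (A.3) and $W_g(0)=0$. For the mean, the density of $x$ with respect to the law of $Z$ is
$$e^{-\eta^2/2}\cosh(\eta Z)=1+\tfrac12\eta^2(Z^2-1)+O_{L^2}(\eta^4).$$
Both claims follow, since $\eta^2=\mathrm{SNR}\,\langle u,v\rangle^2$. ∎

Let $h_\rho(x)=\rho^2\log\cosh(x/\rho^2)$ and $h_0(x)=|x|$. Define $f(x)=h_\rho(r_\rho x)/r_\rho^2$ for $\rho<1$, and $f(x)=x^2/2$ for $\rho=1$. In both cases, $\mathbb E[(Z^2-1)f(Z)]=\mathbb E[Zf'(Z)]=1$. Put
$$W(u)=\frac1{\sqrt{nd}}\sum_i\big(f(\langle u,z_i\rangle)-\mathbb Ef(Z)\big),\qquad \xi(q)=\mathrm{Cov}\big(f(Z),f(Z_q)\big).$$
Then $\xi(0)=0$ and $\xi'(q)=\mathbb E[f'(Z)f'(Z_q)]=\kappa(q)$. In particular, $\xi$ is even and convex on $[-1,1]$.

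Let $H$ be the centered Gaussian process on $\mathbb S$ with the covariance of $W$, namely $\xi(\langle u,u'\rangle)/d$. Its increments have variance at most $\kappa(1)\|u-u'\|^2/d$, so $H$ satisfies (A.3). So does $W$; when $\rho=1$, this follows from the standard bound $\mathbb E\|P_nzz^\top-I\|_{\rm op}\le C\varepsilon$. With $W$ defined for $\rho=1$, expanding the square also gives, uniformly in $u$,
$$\frac{P_nx^2-1}{2\varepsilon}=W(u)+\frac{\sqrt\gamma}2\langle u,v\rangle^2+o_P(1). \tag{A.4}$$
Indeed, the cross term is at most $\|\mu\|\,\|P_nSz\|/\varepsilon=o_P(1)$.

### A.3 Gaussian replacement

Let $W^1,W^2$ be the processes built from the two samples of Theorem 4.1. Let $H^1,H^2$ be jointly Gaussian copies of $H$ with cross-covariance $t\,\xi(\langle u,u'\rangle)/d$.

**Lemma A.2.** *Let $(X,G)$ be either $(W,H)$ on $\mathbb S$, or $\big(W^1(u^1)+W^2(u^2),\,H^1(u^1)+H^2(u^2)\big)$ on $\mathbb S\times\mathbb S$. For deterministic nonempty subsets $A$ and deterministic functions $c$ with uniformly bounded Lipschitz constants,*
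$$\sup_A(X+c)-\mathbb E\sup_A(G+c)\to0 .$$

*Proof.* As a function of the $z_i$, the first supremum has squared gradient at most $\frac{C}{nd}\sup_u\sum_if'(\langle u,z_i\rangle)^2$. This has mean $O(1/d)$. By the Gaussian Poincaré inequality, it suffices to compare expectations. Since $\mathbb E\sup|H|\le C$, we may replace $t$ by $\lfloor tn\rfloor/n$, so that $X$ and $G$ have equal covariances.

Replace $A$ by a $\delta$-net of size at most $(C/\delta)^{2d}$. By (A.3), this costs $C\sqrt\delta$. Next, replace the maximum by $(\beta d)^{-1}\log\sum\exp(\beta d\,\cdot)$, at cost $C\beta^{-1}\log(C/\delta)$.

The process $X$ is a sum of at most $2n$ independent centered terms $X_i/\sqrt{nd}$, and the coordinates of each $X_i$ are uniformly sub-exponential. Exchange these terms one at a time for Gaussian terms with the same covariance. The contribution of the $i$-th term to the smoothed maximum is $(\beta d)^{-1}\varphi(\beta\varepsilon)$. Here $\varphi(\eta)=\log\langle e^{\eta X_i}\rangle$, and $\langle\cdot\rangle$ is a probability measure on the net that is independent of $X_i$.

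The expectations of $\varphi'(0)$ and $\varphi''(0)$ are unchanged by the exchange. By Jensen's inequality,
$$|\varphi'''(\eta)|\le8\,\langle|X_i|^3e^{\eta X_i}\rangle\,\langle e^{-\eta X_i}\rangle .$$
The right side has bounded expectation for small $\eta$, both before and after the exchange. The total error is therefore at most $Cn(\beta\varepsilon)^3/(\beta d)=C\beta^2\varepsilon$. Let $n\to\infty$, then $\beta\to\infty$, then $\delta\to0$. ∎

## Appendix B. Direction estimation: proofs

### B.1 The maximum of the limiting landscape

We use the following result of Chen and Sen [16, Thm. 1], written in the variable $\phi(q)=L-\int_0^q\alpha$.

*Let $\tilde\xi$ be a polynomial with nonnegative coefficients and $\tilde\xi(0)=\tilde\xi'(0)=0$. Let $\tilde H$ be a centered Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\tilde\xi(\langle e,e'\rangle)/N$, and let $e_0$ be a unit vector. Then*
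$$\lim_{N\to\infty}\mathbb E\max_e\{\tilde H(e)+h\langle e,e_0\rangle\}=\inf_\phi\frac12\Big[h^2\phi(0)+\int_0^1\Big(\tilde\xi''\phi+\frac1\phi\Big)\Big]. \tag{B.1}$$
*The infimum is over positive, continuous, concave, nonincreasing functions on $[0,1]$.*

We call functions with these four properties admissible. For $\lambda>0$, define
$$B(q)=\max\{\lambda,\sqrt{\kappa'(q)}\},\qquad \mathcal E(\lambda)=\frac12\int_0^1\Big(B+\frac{\kappa'}B\Big)dq .$$
Differentiation under the integral and (2.1) give $\mathcal E'(\lambda)=m_\rho(\lambda^2)/2$.

**Proposition B.1.** *For $\rho\in[0,1]$ and $\lambda>0$,*
$$M_n(\lambda):=\max_{u\in\mathbb S}\Big\{W(u)+\frac\lambda2\langle u,v\rangle^2\Big\}\to\mathcal E(\lambda).$$
*If a random $\hat u$ attains this maximum up to $o_P(1)$, then $\langle\hat u,v\rangle^2\to m_\rho(\lambda^2)$.*

*Proof.* By Lemma A.2, the first claim reduces to the expected maximum with $H$ in place of $W$.

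**Step 1: Truncation.** Let $\xi_k$ be the Taylor polynomial of $\xi$ of degree $2k$, and let $\kappa_k=\xi_k'$. Write $H=H_k+H'$ with independent terms, where $H_k$ has kernel $\xi_k$. By the Sudakov–Fernique inequality, $\mathbb E\sup H'\le\sqrt{\kappa(1)-\kappa_k(1)}$. Together with Jensen's inequality, this shows that passing to $H_k$ changes the expected maximum by $o_k(1)$, uniformly in $d$.

**Step 2: Latitudes.** Fix $s\in[0,1)$ and write $u=\sqrt s\,v+\sqrt{1-s}\,e$, with $e\perp v$. In the variable $e$, the kernel is $\xi_k(s+(1-s)\langle e,e'\rangle)$. Its constant term does not affect the expected maximum. Its linear term is an independent external field whose squared norm tends to $(1-s)\kappa_k(s)$. By rotational invariance, (B.1) applies. After mapping $[0,1]$ affinely onto $[s,1]$ and multiplying $\phi$ by $1-s$, the limiting expected maximum on this latitude becomes
$$G_k(s)=\inf_{\phi}\frac12\Big[\kappa_k(s)\phi(s)+\int_s^1\Big(\kappa_k'\phi+\frac1\phi\Big)\Big], \tag{B.2}$$
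with $\phi$ admissible on $[s,1]$. The process $H_k$ is even and satisfies (A.3). Gaussian concentration on a finite grid of latitudes thus shows that the full expected maximum tends to $\sup_s\{G_k(s)+\lambda s/2\}$.

**Step 3: Upper bound.** By Lemma 2.3, $1/B=\min\{1/\lambda,(\kappa')^{-1/2}\}$ is concave and nonincreasing. For $\rho=1$ it is constant. Hence $\phi=1/B+\eta$ is admissible for every $\eta>0$. We have
$$\kappa_k'\le\kappa',\qquad \kappa_k(s)\phi(s)\le\int_0^s\kappa'\phi,\qquad \frac1\phi\le B,\qquad \lambda s\le\int_0^sB .$$
Inserting these in (B.2) and letting $\eta\to0$ gives $G_k(s)+\lambda s/2\le\mathcal E(\lambda)$.

**Step 4: Lower bound.** Define $B_k$ and $\mathcal E_k$ from $\kappa_k$, and take $s=\int_0^1(1-\kappa_k'/\lambda^2)_+<1$. Then $B_k=\lambda$ on $[0,s)$ and $\int_0^1(B_k^2-\kappa_k')=\lambda^2s$. Consequently,
$$\int_s^1(B_k^2-\kappa_k')=\kappa_k(s).$$
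For admissible $\phi$, use $1/\phi\ge2B_k-B_k^2\phi$, then $B_k^2\ge\kappa_k'$ and $\phi\le\phi(s)$. The bracket in (B.2) is at least
$$2\int_s^1B_k+\kappa_k(s)\phi(s)-\int_s^1(B_k^2-\kappa_k')\phi\ \ge\ 2\int_s^1B_k .$$
Since $\int_0^1(B_k-\kappa_k'/B_k)=\lambda s$, we obtain
$$G_k(s)+\frac{\lambda s}2\ge\int_0^1B_k-\frac{\lambda s}2=\mathcal E_k(\lambda).$$
Dominated convergence gives $\mathcal E_k\to\mathcal E$, which proves the first claim.

**Step 5: Near-maximizers.** For $0<\delta<\lambda$,
$$M_n(\lambda\pm\delta)\ge M_n(\lambda)\pm\tfrac\delta2\langle\hat u,v\rangle^2-o_P(1).$$
Let $n\to\infty$ and then $\delta\to0$. This gives $\langle\hat u,v\rangle^2\to2\mathcal E'(\lambda)$. ∎

### B.2 Proof of Theorem 3.1

Write the candidate means as $c\pm ru$. Up to constants and a positive factor, the objective is
$$\tfrac12\|c-\bar y\|^2+\tfrac12r^2-P_nh_\rho(r\langle u,y-c\rangle).$$
Given $b=\langle u,c\rangle$, the best center is $c=\bar y+(b-\bar x)u$. The estimator therefore corresponds to a maximizer $(\hat u,\hat r,\hat b)$ of
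$$J_n(u,r,b)=P_nh_\rho(r(x-b))-\tfrac12r^2-\tfrac12(b-\bar x)^2. \tag{B.3}$$
Let $J(r,b)=\mathbb Eh_\rho(r(Z-b))-r^2/2-b^2/2$. Since $\rho<1$, we have $J(r,0)>0$ for small $r>0$. Hence $J_*:=\sup J>0$.

**Step 1: Localization.** Put $x'=x-\bar x$, $b'=b-\bar x$ and $D=P_n|x'-b'|$. Since $h_\rho\le|\cdot|$,
$$J_n\le rD-\tfrac12r^2-\tfrac12b'^2\le\tfrac12(D^2-b'^2).$$
Fix $M\ge1$ and let $U=P_n(|x'|-M)_+^2$. If $|b'|\ge2M$, then
$$D\le|b'|+2P_n(|x'|-|b'|)_+\le|b'|+U/|b'|,$$
so $J_n\le U+U^2$. The function $(|x|-M)_+^2-x^2$ is Lipschitz. By (A.1) and (A.4), $U\to\mathbb E(|Z|-M)_+^2$ uniformly in $u$. For large $M$, with probability tending to one, $J_n<J_*/2$ throughout this region.

If $|b'|\le2M$, then $D\le2M+2$ with probability tending to one, so $J_n<0$ for $r>4M+4$. The same bounds apply to $J$. On bounded sets of $(r,b)$, (A.1) gives $J_n\to J$ uniformly. Thus $(\hat r,\hat b)$ approaches the nonempty compact set of maximizers of $J$ on $\{r\ge0\}$.

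**Step 2: The maximizer of $J$.** Any maximizer has $r>0$. Fix this $r$ and let $w(x)=(1+h_\rho'(rx))/2$. The two stationarity equations can be written as $\pm r=\mathcal M_\pm(b)$, where
$$\mathcal M_\pm(b)=\frac{\int x\,w(\pm x)e^{-bx-x^2/2}dx}{\int w(\pm x)e^{-bx-x^2/2}dx}.$$
Each $\mathcal M_\pm$ is strictly decreasing, since its derivative is minus a variance. Also, $\mathcal M_+(0)+\mathcal M_-(0)=0$. Hence $b=0$. The remaining equation is $r=\mathbb E[Zh_\rho'(rZ)]$. For $\rho=0$ it gives $r=r_0$. For $\rho>0$ it reads $\mathbb E\,\mathrm{sech}^2(rZ/\rho^2)=\rho^2$, so $r=r_\rho$. We conclude that $(\hat r,\hat b)\to(r_\rho,0)$ and $\|\hat c\|\to0$.

**Step 3: The direction.** Uniformly in $u$, we have $(\hat b-\bar x)^2=\hat b^2+o_P(\varepsilon)$. By (A.2),
$$J_n(u,\hat r,\hat b)=J(\hat r,\hat b)+\varepsilon r_\rho^2\Big[W(u)+\frac{\sqrt\gamma}2\langle u,v\rangle^2+o_P(1)\Big].$$
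Since $\hat u$ maximizes the left side, it attains $M_n(\sqrt\gamma)$ up to $o_P(1)$. Proposition B.1 completes the proof. ∎

### B.3 Proofs of Corollaries 3.2 and 3.3

Part 1 follows from (2.1) and $\kappa'\ge\kappa'(0)=1$. Part 2 follows because $\kappa_\rho(q)$ decreases strictly in $\rho$ for every $q>0$.

For part 3, the choice $q=1$ gives $m_\rho(\gamma)\ge1-\kappa(1)/\gamma$, so $C=\kappa(1)$ suffices. No smaller constant does, because
$$\gamma(1-m_\rho(\gamma))=\int_0^1\min(\gamma,\kappa')\to\kappa(1)\qquad(\gamma\to\infty).$$
Lemma 2.3 gives $\kappa_\rho(1)<\kappa_0(1)=\pi/2$ for $\rho>0$. For part 4, insert $\kappa'(q)=1+3c_1q^2+O(q^4)$ in (2.1).

For Corollary 3.3, solve $(1-q^2)^{-1/2}=\gamma$ and use $\arcsin\sqrt{1-\gamma^{-2}}=\arccos\gamma^{-1}$. ∎

### B.4 Proof of Proposition 3.4

The reduction (B.3) holds for every $\rho>0$. Put $\Lambda_n(u)=(P_nx^2-1)/\mathrm{SNR}$ and $\hat\lambda=\max_uP_nx^2$. By (A.4) and Proposition B.1 for the kernel $\kappa_1$,
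$$\max_u\Lambda_n(u)\to2\mathcal E(\sqrt\gamma)/\sqrt\gamma=\Lambda .$$

**Step 1: Localization and collapse.** At a maximizer of (B.3), let $T=\tanh(r(x-b)/\rho^2)$, and put
$$e=P_nT,\qquad A=P_nT^2,\qquad D=P_n[T(x-\bar x)].$$
Stationarity gives $b-\bar x=-re$ and $r=D/(1-e^2)$. By Cauchy–Schwarz, $D^2\le\hat\lambda(A-e^2)\le\hat\lambda A(1-e^2)$. We also have
$$h_\rho(r(x-b))=Tr(x-b)-\rho^2I(T),\qquad I(T)=\int_0^T\mathrm{artanh}\ \ge\ \frac{T^2}2+\frac{T^4}{12}.$$
Therefore
$$0\le\max J_n=\frac{D^2}{2(1-e^2)}-\rho^2P_nI(T)\le\frac{(\hat\lambda-\rho^2)A}2-\frac{\rho^2A^2}{12}.$$
If $\omega>\Lambda$, then $A=0$ with probability tending to one, so $\hat r=0$ and $\hat c=\bar y$. If $\omega$ is finite, then $A$, $\hat r^2$ and $\hat b$ are all $O_P(\varepsilon)$. In either case, $\|\hat c\|=O_P(\varepsilon)=o_P(\|\mu\|)$. From now on, $\omega$ is finite.

**Step 2: Upper bound on the maximum.** Let $g(x)=x^2/2-\log\cosh x$. This function increases in $|x|$, is at most $x^4/12$, and is asymptotic to $x^4/12$ at zero. For $r^2=l\,\mathrm{SNR}$ with $l=O_P(1)$, and $b=O_P(\varepsilon)$,
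$$\frac{J_n}{\mathrm{SNR}^2}=\frac l2(\Lambda_n(u)-\omega)-\frac{\rho^2P_ng(r(x-b)/\rho^2)+\frac12(b-\bar x)^2}{\mathrm{SNR}^2}+o_P(1). \tag{B.4}$$
Truncate $|x-b|$ at $M$, apply (A.1) to $\min(|x|,M)^4$, and let $M\to\infty$. With $\hat l=\hat r^2/\mathrm{SNR}$, this gives
$$\frac{\max J_n}{\mathrm{SNR}^2}\le\frac{\hat l}2(\Lambda_n(\hat u)-\omega)-\frac{\hat l^2}4+o_P(1).$$

**Step 3: Lower bound on the maximum.** Let $u$ be a top eigenvector of $P_nyy^\top$. Given $S=(S_i)$, the law of the data matrix is invariant under orthogonal maps of $\mathbb R^n$ that fix $S$. These maps preserve $P_nyy^\top$. Hence the component of $(x_i)$ orthogonal to $S$ has a uniformly distributed direction in $S^\perp$. Moreover, $P_nx^2\to1$ and $|P_nSx|\le\|\mu\|+\|P_nSz\|\to0$. It follows that $P_n(x-\bar x)^4\to3$.

Taking $b=\bar x$ and $l=\ell$ in (B.4) now gives $\max J_n/\mathrm{SNR}^2\ge\ell^2/4-o_P(1)$. Since $\Lambda_n(\hat u)\le\Lambda+o_P(1)$, comparison with Step 2 forces $\hat l\to\ell$. If $\ell>0$, it also forces $\Lambda_n(\hat u)\to\Lambda$. By (A.4), $\hat u$ then attains $M_n(\sqrt\gamma)$ up to $o_P(1)$, and Proposition B.1 applies. ∎

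## Appendix C. Stability under resampling: proofs

Write $\lambda=\sqrt\gamma>1$, $m=m_\rho(\gamma)$ and $q_\star=q_\rho(\gamma)$. For $R\in[2m-1,1]$, let
$$A(R)=\{(u^1,u^2)\in\mathbb S\times\mathbb S:\ \langle u^1,v\rangle=\langle u^2,v\rangle=\sqrt m,\ \langle u^1,u^2\rangle=R\}.$$
Put $p(q)=\mathrm{sign}(R)\min(q,|R|)$, and define the nondecreasing functions
$$N_\pm(q)=q\pm p(q),\qquad V_\pm(q)=\kappa(q)\pm t\,\kappa(p(q)),\qquad q\in[0,1].$$

### C.1 A two-replica bound

**Lemma C.1.** *Let $\zeta:[0,1)\to[0,\infty)$ be nondecreasing, and let $B_\pm(q)=B_\pm(0)+\int_0^q\zeta\,dV_\pm$ with $B_\pm(0)>0$. For every $d\ge3$,*
$$\mathbb E\max_{A(R)}\{H^1(u^1)+H^2(u^2)\}\le\mathcal P:=\frac12\sum_\pm\int_0^1\Big(B_\pm\,dN_\pm+\frac{dV_\pm}{B_\pm}\Big)-mB_+(0).$$

*Proof.* By monotone approximation and continuity, we may assume that $\zeta=\zeta_l$ on $[q_{l-1},q_l)$, where $0=q_0<\dots<q_k=1$ and $0<\zeta_1<\dots<\zeta_k$. We may also replace $A(R)$ by a finite subset $A'$.

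For $\beta>d\zeta_k$, let $(w_\alpha)_{\alpha\in\mathbb N^k}$ be a Ruelle probability cascade with parameters $d\zeta_l/\beta$. We use the following identity [21, Thm. 2.9]. Suppose that $F_\alpha$ is a fixed function of the independent variables attached to the $k$ vertices on the path to $\alpha$. Then $\beta^{-1}\mathbb E\log\sum_\alpha w_\alpha e^{\beta F_\alpha}$ is obtained by applying
$$F\mapsto(d\zeta_l)^{-1}\log\mathbb E_l\,e^{d\zeta_lF},\qquad l=k,\dots,1, \tag{C.1}$$
where $\mathbb E_l$ integrates the variable at level $l$. The identity extends from functions bounded above by monotone convergence.

**Step 1: Comparison.** Let $q_{\alpha\alpha'}=q_l$ when $\alpha$ and $\alpha'$ share exactly their first $l$ coordinates. Take three independent centered Gaussian fields, each a sum of increments along the tree:

- $g^+_\alpha,g^-_\alpha\in\mathbb R^d$, with i.i.d. coordinates of covariance $V_\pm(q_{\alpha\alpha'})/d$;
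- $Y_\alpha\in\mathbb R$, with covariance $\Theta(q_{\alpha\alpha'})/d$.

Here, with $p=p(q)$,
$$\Theta(q)=\sum_\pm\int_0^qN_\pm\,dV_\pm=2\big(q\kappa(q)-\xi(q)\big)+2t\big(p\kappa(p)-\xi(p)\big).$$
Set $u^\pm=(u^1\pm u^2)/\sqrt2$. We compare
$$K_1=H^1(u^1)+H^2(u^2)+Y_\alpha\qquad\text{and}\qquad K_2=\langle g_\alpha^+,u^+\rangle+\langle g_\alpha^-,u^-\rangle .$$
For two indices $(\alpha,u)$ and $(\alpha',u')$, let $R_{ij}=\langle u^i,u'^j\rangle$. Put $(c_{ij},Q_{ij})=(1,q_{\alpha\alpha'})$ if $i=j$, and $(t,p(q_{\alpha\alpha'}))$ otherwise. The covariance of $K_1$ minus that of $K_2$ is
$$\frac1d\sum_{i,j}c_{ij}\big[\xi(R_{ij})-\xi(Q_{ij})-\xi'(Q_{ij})(R_{ij}-Q_{ij})\big].$$
This is nonnegative by convexity, and it vanishes when the indices coincide. Gaussian interpolation therefore gives
$$\beta^{-1}\mathbb E\log\sum_{\alpha,\,u\in A'}w_\alpha e^{\beta K_1}\le\beta^{-1}\mathbb E\log\sum_{\alpha,\,u\in A'}w_\alpha e^{\beta K_2}. \tag{C.2}$$

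**Step 2: Evaluation.** By (C.1), the field $Y$ contributes $\frac12\int\zeta\,d\Theta$. The left side of (C.2) is thus at least
$$\mathbb E\max_{A'}(H^1+H^2)+\frac12\sum_\pm\int_0^1N_\pm\,dB_\pm .$$
Let $\Pi$ be the projection onto $v^\perp$. On $A(R)$ we have $\langle u^+,v\rangle=\sqrt{2m}$, $u^-\perp v$ and $\|u^\pm\|^2=N_\pm(1)$. Hence
$$K_2\le\sqrt{2m}\,\langle g_\alpha^+,v\rangle-mB_+(1)+\frac12\sum_\pm\Big(B_\pm(1)N_\pm(1)+\frac{\|\Pi g_\alpha^\pm\|^2}{B_\pm(1)}\Big).$$
Under (C.1), the linear term contributes $m(B_+(1)-B_+(0))$. For the quadratic terms, use
$$\frac1\zeta\log\mathbb E\exp\frac{\zeta(x+\sqrt\Delta Z)^2}{2L}=\frac{x^2}{2(L-\zeta\Delta)}+\frac1{2\zeta}\log\frac L{L-\zeta\Delta},\qquad L>\zeta\Delta .$$
Iterating this identity, each of the $d-1$ coordinates of $\Pi g^\pm_\alpha$ contributes $\frac1{2d}\int_0^1dV_\pm/B_\pm$. The sum over $A'$ adds $\beta^{-1}\log|A'|$. Let $\beta\to\infty$ and integrate $\int N_\pm\,dB_\pm$ by parts. ∎

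### C.2 Proof of Theorem 4.1

On $(-q_\star,q_\star)$ we have $\kappa'\le\gamma$, so $R\mapsto R-t\kappa(R)/\gamma$ is strictly increasing on $[-q_\star,q_\star]$. It vanishes at $0$ and exceeds $m$ at $q_\star$. Thus (4.1) has exactly one solution $R_t$ in this interval, and $0<R_t<q_\star$. This solution increases with $t$. Its limit as $t\uparrow1$ satisfies $R-\kappa(R)/\gamma=m$, and hence equals $q_\star$.

Let $B$ be as in Appendix B.1, and let $\zeta_\star=-(1/B)'$ be the right derivative of $-1/B$. This function is nondecreasing, by the concavity of $1/B$. It vanishes on $[0,q_\star)$, and
$$B(q)=\lambda+\int_0^q\zeta_\star\,d\kappa .$$
Substituting $B_\pm=B$ in the expression for $\mathcal P$ gives $\mathcal P_0:=2\mathcal E(\lambda)-\lambda m$. We show that, for each $R\ne R_t$, Lemma C.1 yields a bound strictly below $\mathcal P_0$.

**Step 1: The case $|R|\le q_\star$.** Take $\zeta=\zeta_\star$ and $B_\pm(0)=\lambda\pm\eta$. Since $dV_\pm=d\kappa$ wherever $\zeta_\star>0$, we have $B_\pm=B\pm\eta$. At $\eta=0$, $\mathcal P=\mathcal P_0$ and
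$$\partial_\eta\mathcal P=R-t\kappa(R)/\gamma-m\ne0 .$$
A small $\eta$ of the appropriate sign gives $\mathcal P<\mathcal P_0$.

**Step 2: The case $|R|>q_\star$.** Let $\iota$ be the sign of $R$. Take $\zeta=\zeta_\star/(1+t)$ on $[0,|R|)$ and $\zeta=\zeta_\star$ on $[|R|,1)$. With $B_\iota(0)=\lambda$, we obtain $B_\iota=B$. If $|R|<1$, choose $B_{-\iota}(0)$ so that
$$B_{-\iota}=B+\frac{2t}{1+t}\big(B(|R|)-B\big)_+ .$$
This function exceeds $B$ exactly on $[0,|R|)$. On that interval, $dN_{-\iota}=0$ and $dV_{-\iota}=(1-t)\,d\kappa>0$. Also, $B_+(0)\ge\lambda$. Hence $\mathcal P<\mathcal P_0$.

If $|R|=1$, then $N_{-\iota}\equiv0$. Taking $B_{-\iota}(0)$ large makes $\int dV_{-\iota}/B_{-\iota}$ arbitrarily small, and again $\mathcal P<\mathcal P_0$.

**Step 3: Return to the estimators.** By Appendices B.2 and B.4, each $\hat u^j$ is a near-maximizer in the sense of Proposition B.1. Therefore
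$$\langle\hat u^j,v\rangle\to\sqrt m,\qquad W^1(\hat u^1)+W^2(\hat u^2)\to\mathcal P_0 .$$
Fix $R\ne R_t$ in $[2m-1,1]$. By Steps 1 and 2, Lemma A.2 and (A.3), there is $\delta>0$ such that $(\hat u^1,\hat u^2)$ is at distance at least $\delta$ from $A(R)$, with probability tending to one.

Any pair whose three inner products are sufficiently close to $(\sqrt m,\sqrt m,R)$ lies within $\delta$ of $A(R)$. The required closeness does not depend on $d$, by compactness in a three-dimensional subspace containing the pair and $v$. For $R<2m-1$, no pair has inner products that close. Thus every $R\ne R_t$ has a neighborhood that $\langle\hat u^1,\hat u^2\rangle$ avoids with probability tending to one. Compactness of $[-1,1]$ completes the proof. ∎

### C.3 Proof of Corollary 4.2

By Theorem 4.1, stability means $q_\star=1$, which is equivalent to $\gamma\ge\kappa'(1)$. For $\rho=1$ this always holds. For $0<\rho<1$,
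$$\kappa'(1)=\frac{\mathbb E\psi_\rho'(Z)^2}{r_\rho^2}=\rho^{-4}\,\mathbb E\,\mathrm{sech}^4(a_\rho Z)\le\rho^{-2}.$$
For $\rho=0$, Corollary 3.3 gives $\arccos q_\star=\arcsin(1/\gamma)$. ∎

## References

[1] V. Serov, A. Balanov and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

[2] K. Chaudhuri, S. Dasgupta and A. Vattani. Learning mixtures of Gaussians using the $k$-means algorithm. arXiv:0912.0086, 2009.

[3] Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.* 4, 2021.

[4] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

[5] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

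[6] M. J. Feldman. Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.* 196, 2023.

[7] A. Montanari and Y. Wu. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. arXiv:2211.00488, 2022.

[8] A. Rakhlin and A. Caponnetto. Stability of $K$-means clustering. *NIPS*, 2006.

[9] N. Barkai and H. Sompolinsky. Statistical mechanics of the maximum-likelihood density estimation. *Phys. Rev. E* 50, 1766–1769, 1994.

[10] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

[11] A. Montanari and K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.

[12] A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

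[13] A. Dembo, A. Montanari and S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.* 45, 2017.

[14] D. Panchenko. On the $K$-sat model with large number of clauses. *Random Structures Algorithms* 52, 2018.

[15] A. Jagannath, P. Lopatto and L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30, 2020.

[16] W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350, 2017. arXiv:1512.08492.

[17] W.-K. Chen, H.-W. Hsieh, C.-R. Hwang and Y.-C. Sheu. Disorder chaos in the spherical mean-field model. *J. Stat. Phys.* 160, 2015.

[18] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.* 233, 2003.

[19] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B* 36, 1974.

[20] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

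[21] D. Panchenko. *The Sherrington–Kirkpatrick Model.* Springer, 2013.
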